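# Minimax Rates for High-Dimensional Instrumental Variables Regression Under Population Stratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ancestry affects both genotypes and a trait, every genetic instrument may be invalid. We determine how accurately $s$ causal effects among $p$ endogenous covariates can then be estimated from $n$ individuals and $q\ge n$ instruments. The data are sub-Gaussian and the effect vector is bounded. The instruments are standardized and uncorrelated apart from at most $k$ hidden ancestry axes, where $k\ge1$ is fixed and the axes may have any strength. The first stage need not be sparse, but has restricted eigenvalue at least $\kappa$ once ancestry is removed. With $\rho=q/(n\kappa^4)$, the minimax $L_2$ rate is
$$
\min\left\{1,\ \Big(\frac{\rho^{k+1}}{n}\Big)^{1/(4k+2)}+\Big(\frac{\rho^2s\log(ep/s)}{n}\Big)^{1/4}\right\},
$$
provided that $n$ is large and that $\kappa$ and $s\log(ep/s)/q$ are below fixed constants. For fixed $p$ and $\kappa$, uniform consistency is thus possible exactly when $n\gg q^{(k+1)/(k+2)}$, whereas principal component adjustment can fail whenever $n\ll q$. The rate is attained by a spectral moment estimator, which uses exhaustive search when $p$ is large. Even a known first stage with one variant per gene requires $n\gg q^{k/(k+1)}$.

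## 1. Introduction

Genetical genomics studies use genetic variants as instruments to find the genes whose expression affects a complex trait. Lin, Feng, and Li (2015) formulated this task as a sparse instrumental variables (IV) regression. They showed that two-stage regularization is consistent even when the numbers of genes and variants grow exponentially with the sample size. Their theory assumes valid instruments. They singled out population stratification as a major threat to that assumption (their Figure 1(c)) and suggested regressing out genotype principal components.

This adjustment is standard in genetics (Price et al. 2006). However, principal components detect an ancestry axis only above a phase transition (Baik, Ben Arous, and Péché 2005; Patterson, Price, and Reich 2006), and small residual biases accumulate when many variants are combined (Zaidi and Mathieson 2020; Blanc 2024). One would therefore like to know whether structure that principal components miss can be corrected at all, and at what cost.

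Work on IV models with many endogenous covariates has concentrated on valid instruments (Gautier and Rose 2011; Zhu 2018; Gold, Lederer, and Tao 2020; Belloni, Hansen, and Newey 2022). For one covariate and many valid instruments, the concentration parameter must dominate $\sqrt q$ (Chao and Swanson 2005; Mikusheva and Sun 2022). Methods for invalid instruments typically require the violations to be sparse (Kang et al. 2016) or orthogonal to the first stage (Kolesár et al. 2015). Stratification need satisfy neither condition. Huang, Robinson, and Locatello (2026) approach instrument–outcome confounding through representation learning. Spectral deconfounding (Ćevid, Bühlmann, and Meinshausen 2020) and proxy methods (Miao, Geng, and Tchetgen Tchetgen 2018; Deaner 2021) adjust for confounders that leave a trace in observed variables. In our problem the covariates and the trait also share unrestricted confounders, and the same variants must both reveal ancestry and serve as instruments. We know of no minimax theory for this problem.

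In this article we find the minimax rate, up to constants, when the covariance matrix of $q\ge n$ sub-Gaussian instruments is the identity plus an unknown matrix of rank at most a fixed $k$. The rate is displayed in the abstract, and its conditions are given in Sections 2 and 4. For fixed instrument strength it has three consequences.

First, stratification can be corrected with far fewer individuals than variants, but each ancestry axis changes the exponent. With a bounded number of covariates, the required sample sizes are $q^{2/3},q^{3/4},q^{4/5},\dots$ for one, two, three or more axes. Second, root-$n$ accuracy is lost even when $q\asymp n$, where the rate is $n^{-1/(4k+2)}$. Third, the cost of searching over genes does not compound with the cost of ancestry. It enters through a separate term whose exponent is $1/4$ for every $k$.

Our moment statistics follow Kong and Valiant (2018), who estimated quadratic forms in powers of an unknown covariance matrix from a sublinear sample. The use of moment matching has a parallel in finite mixtures (Heinrich and Kahn 2018; Wu and Yang 2020). Three further arguments give the sharp rate. A determinant inequality converts moment errors into an error for the causal effect. A geometric argument confines all plausible effect vectors near a $k$-dimensional affine space. A conjugate prior on the ancestry loadings reduces the lower bounds to comparisons of explicit Gaussian laws.

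Section 2 introduces the model and Section 3 the estimator. Section 4 states the theoretical results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Sparse IV Models With Population Stratification

We observe $n$ independent copies of a trait $y$, expression levels $x\in\mathbb R^p$, and genotypes $z\in\mathbb R^q$. All variables have mean zero, and
$$
y=x^T\beta_0+\eta,\qquad x=\Gamma_0^Tz+\varepsilon,\qquad z=\Lambda u+g. \tag{1}
$$
Here $u\in\mathbb R^k$ is unobserved ancestry, $\Lambda$ is an unknown loading matrix, and $g$ is the genetic variation not explained by ancestry. The dependence among $u$, $\varepsilon$, and $\eta$ is unrestricted. Taking $\Lambda=0$ gives the two equations of Lin, Feng, and Li (2015).

Let $\|\cdot\|$ denote the Euclidean or operator norm, and let $\Pi$ project onto the column space of $\Lambda$. Write $\|\xi\|_{\psi_2}=\inf\{a>0:E\exp(\xi^2/a^2)\le2\}$. Call a vector in $\mathbb R^p$ *sparse* if it has at most $(k+2)s$ nonzero entries. For $K\ge2$ and $0<\kappa\le1$, we impose the following conditions.

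**(C1)** The vector $(g,u)$ has identity covariance, and each of its unit linear combinations has $\psi_2$ norm at most $K$. Moreover, $g$ is uncorrelated with $(\varepsilon,\eta)$.

**(C2)** The vector $\beta_0$ has at most $s$ nonzero entries and $\|\beta_0\|\le1$. Also, $\|\eta\|_{\psi_2}\le K$, and $\|x^Tw\|_{\psi_2}\le K\|w\|$ for all sparse $w$.

**(C3)** $\|(I-\Pi)\Gamma_0w\|\ge\kappa\|w\|$ for all sparse $w$.

Condition (C1) allows discrete genotypes and heteroscedastic errors. For example, let the allele counts be independent binomials given bounded standardized ancestry, with frequencies affine in $u$ and bounded away from 0 and 1. After centering and scaling to unit average conditional variance, they satisfy the first part of (C1). Condition (C3) is a restricted eigenvalue condition for $(I-\Pi)z$, the valid instruments one would use if $\Lambda$ were known. No bound is placed on the singular values of $\Lambda$.

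Let $\mathcal P$ be the class of distributions satisfying (1) and (C1)–(C3). Throughout, $q\ge n$, $1\le s\le p$, $k\ge1$, and
$$
d=s\log(ep/s),\qquad \tau=\sqrt{q/n},\qquad \rho=\tau^2/\kappa^4\ge1 .
$$
Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $k$ and $K$.

## 3. Methodology and Implementation

### 3.1 Suboptimality of Principal Component Adjustment

Consider the example $p=k=1$ with
$$
z_1=u+g_1,\qquad z_j=\ell_ju+g_j\ \ (j\ge2),\qquad x=z_1/2,\qquad \eta=u,
$$
where $(g,u)$ is standard normal. The loadings $\ell_j$ are drawn once, independently, from $N(0,1/(q-1))$. With probability tending to one, (C1)–(C3) hold with $\kappa=1/4$ when $|\beta_0|\le1$. Boldface denotes the vector of $n$ observations of a variable.

**Proposition 1 (Failure of genotype-based adjustment).** *Let $P_n$ project onto a subspace of $\mathbb R^n$ of dimension $j_n=o(n)$, computed in any way from variants $2,\dots,q$. If $n\to\infty$ and $q/n\to\infty$, then*
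$$
\frac{\mathbf z_1^T(I-P_n)\mathbf y}{\mathbf z_1^T(I-P_n)\mathbf x}\to\beta_0+1\quad\text{in probability}.
$$

Thus the adjusted IV estimator retains its full bias, although it uses the correct instrument.

### 3.2 Spectral Moments

Put $v=(x^T,y)^T$ and $\theta_b=(-b^T,1)^T$, and identify $w\in\mathbb R^p$ with $(w^T,0)^T$. A vector in $\mathbb R^{p+1}$ is sparse if its first $p$ coordinates are. For a matrix $M$, write $M[\theta,\theta']=\theta^TM\theta'$ and $M[\theta]=M[\theta,\theta]$.

Fix a $q\times k$ matrix $W$, and let $P$ project onto its column space. A tilde denotes the residual from population linear regression on the scores $W^Tz$. Since $W^T\tilde z=0$ and $(I-P)g$ is uncorrelated with both $u$ and $W^Tz$,
$$
\tilde z=(I-P)g+(I-P)\Lambda\tilde u,\qquad \operatorname{Cov}(\tilde z)=I-P+D, \tag{2}
$$
where $D=\operatorname{Cov}\{(I-P)\Lambda\tilde u\}$ has rank at most $k$ and $DP=0$. For $h>0$, define
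$$
S=E(\tilde zv^T),\qquad M_j=S^TD^jS,\qquad F_h=hS^T(hI+D)^{-1}S .
$$

By (C1), (2), and the Cauchy–Schwarz inequality, $|a^TS\theta_{\beta_0}|=|E(a^T\tilde z\,\eta)|\le K(a^TDa)^{1/2}$ for every $a$. Take first $a=Sw$. Then take $a=h(hI+D)^{-1}S\theta_{\beta_0}$, for which $a^TDa\le hF_h[\theta_{\beta_0}]$. This gives
$$
|M_0[w,\theta_{\beta_0}]|\le KM_1[w]^{1/2},\qquad F_h[\theta_{\beta_0}]\le K^2h. \tag{3}
$$
Let $P_*$ project onto the orthogonal complement of the columns of $W$ and $\Lambda$. Since $DP_*=0$ and $P_*Sw=P_*\Gamma_0w$,
$$
M_0[w]\ge F_h[w]\ge\|P_*\Gamma_0w\|^2. \tag{4}
$$

For small $h$, therefore, $F_h[\theta_b]$ is nearly zero at $\beta_0$ and grows away from it. We learn about $F_h$ through the moments $M_j$. A *spectral model* consists of a positive semidefinite matrix $A$, vectors $a_1,\dots,a_k$, and numbers $\lambda_1,\dots,\lambda_k\in[0,C_1\tau]$. Its moments and its criterion are
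$$
N_j=1\{j=0\}A+\sum_{l=1}^k\lambda_l^ja_la_l^T,\qquad F=A+\sum_{l=1}^k\frac{h}{h+\lambda_l}a_la_l^T, \tag{5}
$$
with $0^0=1$. If $\|D\|\le C_1\tau$, diagonalizing $D$ gives a spectral model with $N_j=M_j$ and $F=F_h$.

### 3.3 Three-Stage Estimation

Fix a confidence parameter $t\ge1$ and set
$$
r_n(t)=\Big(\frac{\rho^{k+1}t}{n}\Big)^{1/(4k+2)}+\Big(\frac{\rho^2(d+t)}{n}\Big)^{1/4}.
$$
The tuning parameters are
$$
\mu=C_2\tau\Big(\frac{d+t}{n}\Big)^{1/4},\qquad R=\frac{4(k+2)\mu}{\kappa},\qquad \delta=C_3\tau\sqrt{\frac tn},\qquad h=\kappa^2r_n(t)^2 .
$$
Split the individuals into $2k+7$ blocks of size $m=\lfloor n/(2k+7)\rfloor$.

*Stage 1 (strong axes).* Let $Z_a$ and $Z_b$ be the genotype matrices of two blocks, and let $Q$ contain the top $k$ left singular vectors of $Z_aZ_b^T$. Set
$$
W=Z_a^TQ+C_0G,
$$
where $G$ is an independent $q\times k$ standard normal matrix. The perturbation keeps the adjustment from removing the instrument signal.

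For any other block $(Z_l,V_l)$, let $P_l$ project onto the columns of $Z_lW$, and put
$$
\widehat S_l=\frac1mZ_l^T(I-P_l)V_l,\qquad \widehat D_l=\frac1mZ_l^T(I-P_l)Z_l-(I-P).
$$
Using distinct blocks for the factors, estimate $M_j$ by
$$
\widehat S_0^T\widehat D_1\cdots\widehat D_j\widehat S_{j+1}. \tag{6}
$$

*Stage 2 (screening).* From three new blocks, form estimates $\widehat M_0'$ and $\widehat M_1'$ by (6). Let $\mathcal B$ be the set of $b$ with at most $s$ nonzero entries and $\|b\|\le1$ such that
$$
|\widehat M_0'[w,\theta_b]|\le K|\widehat M_1'[w]|^{1/2}+\mu\|w\|\quad\text{for all sparse }w .
$$
Choose $k+1$ points of $\mathcal B$, not necessarily distinct, whose affine hull $L$ has the following property: for every $b\in\mathcal B$, some $b'\in L$ satisfies $\widehat M_0'[b-b']\le2R^2$.

*Stage 3 (weak axes).* From the remaining $2k+2$ blocks, form $\widehat M_0,\dots,\widehat M_{2k}$. Let $\mathcal L=\operatorname{span}\{\theta_b:b\in L\}$. Take $\widehat\beta$ to be any $b\in L$ for which some spectral model satisfies
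$$
\begin{gathered}
|(\widehat M_j-N_j)[\theta,\theta']|\le\delta\tau^j\quad\text{for unit }\theta,\theta'\in\mathcal L\text{ and }0\le j\le2k,\\
F[\theta_b]\le C_4h,\qquad F[w]\ge\kappa^2\|w\|^2/4\quad\text{for }w\in L-L .
\end{gathered}\tag{7}
$$

If $r_n(t)>c_0$ or a stage is infeasible, set $\widehat\beta=0$. The constraints are semialgebraic, so the choices can be made measurably.

### 3.4 Implementation

When $p=s$ is bounded, Stage 2 can be omitted by taking $L=\mathbb R^p$. The method then needs matrix products, one singular value decomposition, and a feasibility problem whose dimension does not depend on $n$ or $q$. For large $p$, Stage 2 searches over supports, and we do not claim a polynomial running time. The tuning uses $k$, $K$, and $\kappa$, but no knowledge of the strength of the ancestry axes.

## 4. Theoretical Properties

### 4.1 Upper Bound

**Theorem 1 (Estimation loss).** *The constants $c_0,C_0,\dots,C_4$ can be chosen so that, for every distribution in $\mathcal P$ and every $t\ge1$, with probability at least $1-Ce^{-t}$,*
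$$
\|\widehat\beta-\beta_0\|\le C\min\{1,r_n(t)\}.
$$

On the same event, thresholding $\widehat\beta$ at $Cr_n(t)$ recovers the causal genes and their signs if all nonzero effects exceed $2Cr_n(t)$ in magnitude. In the example of Proposition 1, with $t\to\infty$ slowly, $\widehat\beta$ is consistent throughout $n\ll q\ll n^{3/2}$.

### 4.2 Lower Bounds

The infima below are over all estimators, including randomized ones. Both bounds are proved using Gaussian distributions only.

**Theorem 2 (Minimax lower bound).** *There exist $n_0$ and $c_1,c>0$, depending only on $k$, such that if $n\ge n_0$, $\kappa\le c_1$, and $d\le c_1q$, then*
$$
\inf_{\widehat\beta}\sup_{\mathcal P}\Pr\big[\|\widehat\beta-\beta_0\|\ge c\min\{1,r_n(1)\}\big]\ge\frac13 .
$$

Taking $t$ to be a large constant in Theorem 1 gives the main conclusion. Under the conditions of Theorem 2, the smallest error that can be guaranteed over $\mathcal P$ with probability $3/4$ is of exact order $\min\{1,r_n(1)\}$. In particular, for fixed $\kappa$, uniformly consistent estimation is possible if and only if
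$$
\frac{n^{k+2}}{q^{k+1}}\to\infty\qquad\text{and}\qquad\frac{n^3}{q^2s\log(ep/s)}\to\infty. \tag{8}
$$
Formally setting $k=0$ in the first condition gives the classical $\sqrt q$ threshold. At the other extreme, if $q\ge n^{1+a}$ with $a>0$, then $\lceil1/a\rceil$ axes suffice to prevent uniform consistency.

The proof of Theorem 2 uses a dense first stage. The next result shows that first-stage sparsity cannot restore the exponential growth of $q$ available with valid instruments.

**Theorem 3 (Known sparse first stage).** *Let $p\le q/2$, and let $\mathcal P_1$ be the subclass of $\mathcal P$ with $\Gamma_0=2\kappa(I_p,0)^T$. There exist $n_0$ and $c_1,c>0$, depending only on $k$, such that if $n\ge n_0$ and $\kappa\le c_1$, then*
$$
\inf_{\widehat\beta}\sup_{\mathcal P_1}\Pr\left[\|\widehat\beta-\beta_0\|\ge c\min\left\{1,\frac1\kappa\Big(\frac{q^k}{n^{k+1}}\Big)^{1/(4k+2)}\right\}\right]\ge\frac13 .
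$$

In the first condition of (8), complete knowledge of this first stage is therefore worth at most one ancestry axis.

## 5. Discussion

Principal components use the genotypes alone. The moments (6) use the trait and the expression levels to probe the genotype covariance in the directions that matter for the causal effect. This is why correction remains possible when ancestry cannot be recovered from the genotypes.

The rates describe the worst case over the loadings. In the least favorable distributions, each axis adds variance of order $\kappa^2\Delta^2$ to the genotypes, where $\Delta$ is the minimax error. A population known to have only strong axes may allow faster estimation.

We have assumed that the covariance of $g$ is known, so linkage disequilibrium must be removed beforehand. We have also kept $k$ fixed, and have neither optimized the constants nor studied the method numerically. Whether the second term of the rate is attainable in polynomial time, and what the exact rate is under first-stage sparsity, are not settled here.

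## Appendix: Proofs

We use the following standard facts (Vershynin 2018, Section 2.8 and Theorem 4.6.1; Davidson and Szarek 2001).

- For $1\le t\le m$, an average of $m$ independent copies of $\xi\zeta$ is within $C\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}\sqrt{t/m}$ of its mean with probability at least $1-2e^{-t}$.
- If an $m\times r$ matrix has independent, centered, isotropic rows with sub-Gaussian norm at most $K$, its singular values lie in $\sqrt m\pm C(\sqrt r+a)$ with probability at least $1-2e^{-a^2/2}$. For standard normal entries one may take $C=1$.

### A.1 Proof of Proposition 1

Let $Z'$ contain variants $2,\dots,q$, and put $q'=q-1$. Given $\mathbf u$, its columns are independent $N(0,I+\mathbf u\mathbf u^T/q')$. Their joint Kullback–Leibler (KL) divergence from standard normal columns is at most $\|\mathbf u\|^4/(4q')$. Hence the mutual information satisfies $I(\mathbf u;Z')=O(n^2/q)$.

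If $\mathbf u$ and $Z'$ were independent, we would have $E\exp(\|P_n\mathbf u\|^2/4)=2^{j_n/2}$. The variational formula for KL divergence therefore gives
$$
E\|P_n\mathbf u\|^2\le4I(\mathbf u;Z')+2j_n=o(n).
$$
Also, $E\|P_n\mathbf g_1\|^2=j_n$. Thus $n^{-1}\mathbf z_1^T(I-P_n)\mathbf u$ and $n^{-1}\mathbf z_1^T(I-P_n)\mathbf x$ both tend to 1 in probability. $\square$

### A.2 Proof of Theorem 1

Write $r_n=r_n(t)$. If $r_n>c_0$, the claim follows from $\|\beta_0\|\le1$. We therefore assume $r_n\le c_0$, which implies $d+t\le c_0^4n$. The constants $C_0,\dots,C_4$ are chosen in order, and $c_0$ is then taken small. The proof rests on four lemmas.

**Lemma A.1.** *With probability at least $1-Ce^{-cn}$, the matrix $W$ has rank $k$, $\|D\|\le C_1\tau$, and $\|P_*\Gamma_0w\|\ge\kappa\|w\|/2$ for all sparse $w$.*

*Proof.* Let $D_0=\Lambda\Lambda^T$, $\Sigma=I+D_0$, $\Xi_a=Z_a\Sigma^{-1/2}$, and $\Xi_b=Z_b\Sigma^{-1/2}$. With the stated probability,
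$$
\begin{gathered}
\|\Xi_a\|\le C'\sqrt q,\qquad \|\Xi_a\Xi_b^T\|\le C\sqrt{nq},\\
\min(\|\Xi_ae\|,\|\Xi_be\|)\ge c\sqrt n\|e\|\quad\text{whenever }e=\Pi e,\\
\|G\|\le2\sqrt q,\qquad \|\Pi G\|\le\sqrt n,\qquad \sigma_{\min}\{(I-\Pi)G\}\ge\sqrt q/2,\\
\|G^T\gamma\|\le\sqrt q\,\|\gamma\|/16\quad\text{for all }\gamma=(I-\Pi)\Gamma_0w\text{ with }w\text{ sparse}.
\end{gathered}
$$
For the second bound, condition on $\Xi_a$ and restrict $\Xi_b$ to its row space. For the last, take a union bound over at most $e^{Cd}$ supports.

Set $C_0=16C'$. The matrix $(I-\Pi)W=(I-\Pi)(\Xi_a^TQ+C_0G)$ has smallest singular value at least $C_0\sqrt q/4$, while $\|W^T\gamma\|\le C_0\sqrt q\|\gamma\|/8$. The projection of $\gamma$ onto the columns of $(I-\Pi)W$ thus has norm at most $\|\gamma\|/2$. With (C3), this proves the first and third assertions.

Next, $Z_aZ_b^T=\Xi_aD_0\Xi_b^T+\Xi_a\Xi_b^T$, and the first term has rank at most $k$. Weyl's inequality gives
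$$
\|(I-QQ^T)\Xi_aD_0\Xi_b^T\|\le2\|\Xi_a\Xi_b^T\|.
$$
By the lower bound for $\Xi_b$, it follows that $\|(I-QQ^T)\Xi_aD_0\|\le C\sqrt q$.

We have $\operatorname{Cov}(\tilde z)=\Sigma^{1/2}(I-P')\Sigma^{1/2}$, where $P'$ projects onto the columns of $\Sigma^{1/2}W$. Its norm is the maximum of $\ell=e^T\Sigma e$ over unit vectors $e$ with $W^T\Sigma^{1/2}e=0$. For such $e$,
$$
Q^T\Xi_aD_0e=-Q^T\Xi_ae-C_0G^T(I-\Pi)e-C_0G^T\Pi\Sigma^{1/2}e,
$$
which has norm at most $C\sqrt q+C\sqrt{n\ell}$. Consequently,
$$
c\sqrt n(\ell-1)\le c\sqrt n\|D_0e\|\le\|\Xi_aD_0e\|\le C\sqrt q+C\sqrt{n\ell}.
$$
Hence $\ell\le C_1\tau$, and (2) completes the proof. $\square$

From now on we condition on a matrix $W$ with these properties. By (4),
$$
M_0[w]\ge F_h[w]\ge\kappa^2\|w\|^2/4\quad\text{for all sparse }w. \tag{A.1}
$$

**Lemma A.2.** *Let $\widehat M_j$ be a statistic of the form (6), with $j\le2k$. For fixed sparse unit vectors $\theta,\theta'$ and $1\le t'\le cn$, with probability at least $1-Ce^{-t'}$,*
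$$
|(\widehat M_j-M_j)[\theta,\theta']|\le C\tau^{j+1}\sqrt{t'/n}.
$$

*Proof.* Put $\|a\|_*=\|(I+D)^{1/2}a\|$. Since $\tilde z$ is linear in $(g,u)$, we have $\|a^T\tilde z\|_{\psi_2}\le K\|a\|_*$. By (C2), $\|\theta^Tv\|_{\psi_2}\le3K$. Its projection on $W^Tz$ is linear in $(g,u)$ and has no larger variance, so $\|\theta^T\tilde v\|_{\psi_2}\le C$.

Consider one block and drop its index. Replacing $(Z,V)$ by $(\tilde Z,\tilde V)$ in the outer factors leaves $\widehat S$ and $\widehat D$ unchanged. Let $f$ be the whitened version of $W^Tz$, and let $E_m$ denote the block average. The sample partial covariance of two residual variables $\xi,\zeta$ is
$$
E_m\xi\zeta-(E_mf\xi)^T(E_mff^T)^{-1}E_mf\zeta,
$$
where $Ef\xi=Ef\zeta=0$. Thus, for fixed $a,b$, with probability at least $1-Ce^{-t'}$,
$$
|a^T(\widehat D-D)b|\le C\|a\|_*\|b\|_*\sqrt{t'/n},\qquad |a^T(\widehat S-S)\theta|\le C\|a\|_*\sqrt{t'/n}. \tag{A.2}
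$$

Split the matrix $\tilde Z(I+D)^{1/2}$ along the kernel and the range of $D$. On the kernel its rows have covariance at most $I$, so this part has norm at most $C\sqrt q$. The range has dimension at most $k$ and there the row covariance is at most $C\tau^2I$, so this part has norm at most $C\tau\sqrt n=C\sqrt q$. Also, $\|\tilde Zb\|\le C\sqrt n\|b\|_*$ and $\|\tilde V\theta\|\le C\sqrt n$. These bounds hold with probability at least $1-Ce^{-cn}$. Since $\|(I-P)b\|_*\le\|b\|_*$, they give
$$
\|\widehat Db\|_*\le C\tau\|b\|_*,\qquad \|\widehat S\theta\|_*\le C\tau. \tag{A.3}
$$
The same bounds hold for $D$ and $S$. For $D$ this follows from Lemma A.1. For $S$, apply $|a^TS\theta|\le C\|a\|_*$ to $a=(I+D)S\theta$.

Now telescope:
$$
\begin{aligned}
\widehat M_j-M_j={}&(\widehat S_0-S)^T\widehat D_1\cdots\widehat D_j\widehat S_{j+1}+S^TD^j(\widehat S_{j+1}-S)\\
&+\sum_{i=1}^jS^TD^{i-1}(\widehat D_i-D)\widehat D_{i+1}\cdots\widehat D_j\widehat S_{j+1}.
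\end{aligned}
$$
Each term has one difference and $j+1$ other factors, and its random factors come from distinct blocks. Condition successively from the right. By (A.2) the difference contributes $C\sqrt{t'/n}$, and by (A.3) each other factor contributes $C\tau$. $\square$

The next lemma uses a maximal volume argument, as in low-rank approximation (Goreinov and Tyrtyshnikov 2001).

**Lemma A.3.** *With probability at least $1-Ce^{-t}$, Stage 2 is feasible and some $\beta_1\in L$ satisfies $M_0[\beta_1-\beta_0]\le4R^2$ and $\|\beta_1-\beta_0\|\le4R/\kappa$.*

*Proof.* Apply Lemma A.2 on $1/4$-nets for all pairs of supports, with $t'=C(d+t)$. This gives, for $j=0,1$ and all sparse unit $\theta,\theta'$,
$$
|(\widehat M_j'-M_j)[\theta,\theta']|\le C\tau^{j+1}\sqrt{(d+t)/n}.
$$
For $C_2$ large, (3) then implies $\beta_0\in\mathcal B$. Moreover, every $b\in\mathcal B$ satisfies
$$
|M_0[w,\theta_b]|\le KM_1[w]^{1/2}+2\mu\|w\|\quad\text{for all sparse }w. \tag{A.4}
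$$
Since $\tau\sqrt{(d+t)/n}\le\kappa^2r_n^2$, inequality (A.1) also gives
$$
M_0[w]/2\le\widehat M_0'[w]\le2M_0[w]\quad\text{for all sparse }w. \tag{A.5}
$$

Take any $b_0,\dots,b_{k+1}\in\mathcal B$. As $D$ has rank at most $k$, there are coefficients with $\sum\alpha_i=0$ and $\max|\alpha_i|=1$ such that $w=\sum\alpha_ib_i$ satisfies $DSw=0$. This $w$ is sparse, equals $-\sum\alpha_i\theta_{b_i}$, and has $M_1[w]=0$. By (A.4) and (A.1),
$$
\|Sw\|^2=M_0[w]\le2(k+2)\mu\|w\|\le R\|Sw\|.
$$
Thus, among any $k+2$ points of the compact set $S\mathcal B$, one lies within distance $R$ of the affine hull of the others.

Choose $k+1$ points of $S\mathcal B$ spanning a simplex of maximal $k$-dimensional volume $\mathcal V$. Adding any further point of $S\mathcal B$ gives a $(k+1)$-simplex of volume at most $\mathcal VR/(k+1)$, because one of its heights is at most $R$ and all of its faces have volume at most $\mathcal V$. If $\mathcal V>0$, the added point is therefore within $R$ of the chosen affine hull. If $\mathcal V=0$, then $S\mathcal B$ lies in the affine hull of at most $k$ of its points. In either case, (A.5) shows that Stage 2 is feasible.

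For any feasible $L$, apply its defining property to $\beta_0$, and then use (A.5) and (A.1). $\square$

**Lemma A.4 (Determinant inequality).** *Let two spectral models on $\mathbb R^2$ satisfy $\|N_j-N_j'\|\le2\delta\tau^j$ for $0\le j\le2k$. If $0<h\le\tau$, then*
$$
|\det(F-F')|\le C\delta^2(\tau/h)^{2k}.
$$

*Proof.* Define
$$
\Phi(\zeta)=A-A'+\sum_{l=1}^k\frac{a_la_l^T}{1+\lambda_l\zeta}-\sum_{l=1}^k\frac{a_l'a_l'^T}{1+\lambda_l'\zeta}.
$$
Then $\Phi(1/h)=F-F'$, and $\Phi(\zeta)=\sum_{j\ge0}(-\zeta)^j(N_j-N_j')$ near zero. A determinant is affine in the coefficient of each rank-one summand. Hence
$$
\chi(\zeta)=\det\Phi(\zeta)\prod_{l=1}^k(1+\lambda_l\zeta)(1+\lambda_l'\zeta)
$$
is a polynomial of degree at most $2k$. Multiplying the power series shows that its coefficient of $\zeta^j$ is at most $C\delta^2\tau^j$ in magnitude. At $\zeta=1/h$ the product is at least 1, so $|\det(F-F')|\le|\chi(1/h)|\le C\delta^2(\tau/h)^{2k}$. $\square$

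*Proof of Theorem 1.* Condition also on Stage 2 and on the event of Lemma A.3. The space $\mathcal L$ has dimension at most $k+1$, consists of sparse vectors, and is independent of the remaining blocks. By Lemma A.2 and a net argument, for $C_3$ large the true spectral model satisfies the first line of (7) with probability at least $1-Ce^{-t}$.

Since $R\le C\kappa r_n=C\sqrt h$, inequality (3) gives
$$
F_h[\theta_{\beta_1}]^{1/2}\le K\sqrt h+M_0[\beta_1-\beta_0]^{1/2}\le\sqrt{C_4h}
$$
for $C_4$ large. With (A.1), this shows that $\beta_1$ is feasible in Stage 3. Also, $\|\beta_1-\beta_0\|\le Cr_n$, so $\|\beta_1\|\le2$.

Let $F$ be the criterion of the spectral model accompanying $\widehat\beta$, and put $\Delta=\|\widehat\beta-\beta_1\|$. If $\kappa\Delta\le8\sqrt{C_4h}$, then $\Delta\le Cr_n$ and we are done. Otherwise, the second line of (7) and the triangle inequality give
$$
F[\theta_{\beta_1}],\ F_h[\theta_{\widehat\beta}]\ge(3\kappa\Delta/8)^2,\qquad F[\theta_{\widehat\beta}],\ F_h[\theta_{\beta_1}]\le(\kappa\Delta/8)^2 .
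$$
In the basis $(\theta_{\beta_1},\theta_{\widehat\beta})$, the symmetric form $F-F_h$ therefore has diagonal entries of opposite signs, each of magnitude at least $\kappa^2\Delta^2/8$. Its determinant is at most $-\kappa^4\Delta^4/64$.

These two vectors span a parallelogram of area at most $\|\theta_{\beta_1}\|\Delta\le\sqrt5\Delta$. Passing to an orthonormal basis of their plane and applying Lemma A.4, we obtain
$$
\kappa^4\Delta^2/320\le C\delta^2(\tau/h)^{2k}.
$$
Substituting for $\delta$ and $h$ yields
$$
\Delta^2\le C\frac{\rho^{k+1}t}{n}\,r_n^{-4k}\le Cr_n^2 .
$$
Hence $\|\widehat\beta-\beta_0\|\le Cr_n$. $\square$

### A.3 Proof of Theorem 2

We first construct a prior on the loadings under which the phenotypes are almost exactly Gaussian given the genotypes. Averaging over spike directions also underlies the likelihood calculations of Onatski, Moreira, and Hallin (2013). The construction is given for $q\ge n/2$, as needed for Theorem 3.

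Let $1\le k'\le k$ and $0<\lambda_1,\dots,\lambda_{k'}\le\lambda_*$, where $\lambda_*\le1/8$ is a small constant. Put $t_l=\lambda_l/(1+\lambda_l)$ and $T=\operatorname{diag}(t_l)$. Let $\mathcal H$ be the set of $q\times k'$ matrices with all singular values in $[1/2,2]$. Draw $H$ from the density proportional to
$$
\det(I-HTH^T)^{-n/2}\exp(-q\|H\|_F^2/2)\,1\{H\in\mathcal H\}.
$$
Independently, draw a $q\times p$ matrix $H_0$ with independent $N(0,1/q)$ entries. Given these matrices, generate $n$ independent observations by
$$
z\sim N\big(0,(I-HTH^T)^{-1}\big),\qquad v=B_0^TH_0^Tz+B^TH^Tz+\zeta, \tag{A.6}
$$
where $\zeta\sim N(0,\Omega)$ is independent of $z$. The matrices $B_0$, $B$, and $\Omega$ are deterministic, and $B$ has rows $b_l^T$.

**Lemma A.5.** *The marginal law of the data $(Z,V)$ is within total variation distance $C/n$ of a law with the following properties. The distribution of $Z$ depends only on $(n,q,T)$. The eigenvalues $\nu_i$ of $ZZ^T/q-I$ satisfy $|\nu_i|\le C/\tau$ and $\lambda_l|\nu_i|\le1/2$. Given $Z$, with corresponding orthonormal eigenvectors $o_i$, the vectors $V^To_i$ are independent $N(0,\Psi(\nu_i))$, where*
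$$
\Psi(\nu)=\Omega+(1+\nu)B_0^TB_0+\sum_l\frac{1+\nu}{1-t_l(1+\nu)}b_lb_l^T .
$$

*Proof.* For $H\in\mathcal H$, the covariance of $z$ differs from $I$ by a matrix of rank at most $k$ and norm at most 1. Thus $\|ZZ^T/q-I\|\le C/\tau$ outside an event of probability $Ce^{-cn}$, with $C$ independent of $\lambda_*$. Condition on this bound. For $\lambda_*$ small it implies $\lambda_l|\nu_i|\le1/2$ and $t_l\|Z\|^2\le q/2$.

The determinant in the prior cancels that in the likelihood of $Z$. The posterior of $H$ given $Z$ is therefore the law of independent columns $N(0,(qI-t_lZ^TZ)^{-1})$, conditioned on $H\in\mathcal H$. Without this conditioning, the column covariances lie between $I/q$ and $2I/q$. Then $E(H^TH)$ is diagonal with entries in $[1,2]$, and every entry of $H^TH$ has variance at most $8/q$. By Chebyshev's inequality, removing the conditioning changes the law by at most $C/q$.

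After its removal, $V$ is Gaussian given $Z$. With $\mathcal K=ZZ^T/q$, the columns of $ZH_0$ have covariance $\mathcal K$, and the $l$th column of $ZH$ has covariance $\mathcal K(I-t_l\mathcal K)^{-1}$. Diagonalizing $\mathcal K$ proves the lemma. $\square$

Consider two of these approximating laws with the same $T$ and with $\Omega,\Omega'\succeq I/8$. The symmetrized KL divergence between $N(0,\Psi)$ and $N(0,\Psi')$ is $\operatorname{tr}\{\Psi^{-1}(\Psi-\Psi')\Psi'^{-1}(\Psi-\Psi')\}/2$. The divergence between the two laws thus satisfies
$$
\mathrm{KL}\le32n\sup_\nu\|\Psi(\nu)-\Psi'(\nu)\|_F^2, \tag{A.7}
$$
where $\nu$ ranges over the eigenvalues allowed by Lemma A.5.

*Embedding in the model.* Put $J=I-T^{1/2}H^THT^{1/2}$, so that $I/2\preceq J\preceq I$, and let $\Lambda=HT^{1/2}J^{-1/2}$. Woodbury's identity gives $\operatorname{Cov}(z)=I+\Lambda\Lambda^T$. We can therefore write $z=\Lambda u+g$ with $(g,u)$ standard normal. Gaussian conditioning gives $E(u\mid z)=J^{1/2}T^{1/2}H^Tz$ and $\operatorname{Cov}(u\mid z)=J$. Hence
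$$
J^{-1/2}u=T^{1/2}H^Tz+\xi,\qquad \xi\sim N(0,I)\text{ independent of }z. \tag{A.8}
$$
If $k'<k$, we append zero columns to $\Lambda$ and independent normal coordinates to $u$.

For a target $\beta$ with at most $s$ nonzero entries and $\|\beta\|\le1$, our constructions will satisfy
$$
B_0\theta_\beta=0,\qquad \|B_0w\|\ge2\kappa\|w\|\ \ (w\in\mathbb R^p),\qquad \|B_0\|+\|B\|\le C\kappa,\qquad \|T^{-1/2}B\theta_\beta\|^2\le\frac18. \tag{A.9}
$$
Choose $\Omega$ so that $\Psi(0)=I/4$. For $\kappa$ small, $I/8\preceq\Omega\preceq I/4$. With $a_l=(1+\lambda_l)b_l$, direct calculation gives
$$
\Psi(\nu)=\frac I4+\nu\Big(B_0^TB_0+\sum_l\frac{a_la_l^T}{1-\lambda_l\nu}\Big). \tag{A.10}
$$

Let $\Gamma_0$ consist of the first $p$ columns of $H_0B_0+HB$, and let $\varepsilon$ be the first $p$ coordinates of $\zeta$. With $\phi=B\theta_\beta$, model (1) holds for $\beta_0=\beta$ and $\eta=\phi^TH^Tz+\zeta^T\theta_\beta$. We have
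$$
\operatorname{Var}(\zeta^T\theta_\beta\mid\varepsilon)\ge1/8\ge\|T^{-1/2}\phi\|^2.
$$
We may therefore realize $\zeta^T\theta_\beta$ as $\phi^TT^{-1/2}\xi+\zeta'$, with $(\varepsilon,\zeta')$ Gaussian and independent of $(g,u)$. By (A.8), $\eta=\phi^TT^{-1/2}J^{-1/2}u+\zeta'$, which verifies (C1).

Because $d\le c_1q$, with prior probability at least $1-Ce^{-cq}$,
$$
\|(I-\Pi)H_0B_0w\|\ge\|B_0w\|/2,\qquad \|H_0B_0w\|\le2\|B_0w\|\quad\text{for all sparse }w.
$$
Since $(I-\Pi)H=0$, the first bound gives (C3). For $\kappa$ small, we also have $\operatorname{Var}(x^Tw)\le\|w\|^2$ and $\operatorname{Var}(\eta)\le1$, which give (C2). Thus, under (A.9), the law in Lemma A.5 is within $C/n$ of a mixture over $\mathcal P$ with $\beta_0=\beta$.

In both constructions below, $0<\Delta\le c$ and $h=C\kappa^2\Delta^2$. The constant $C$ is taken large enough for the last condition in (A.9), and $c$ is then taken small enough that $kh\le\lambda_*$.

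*The first term.* Take $k'=k$, $\lambda_l=lh$, and
$$
\beta^\pm=\pm\Delta e_1,\qquad B_0=3\kappa(I_p,\beta^\pm),\qquad a_l=3\kappa\Big(e_1^T,\ \pm(-1)^l\tbinom kl\Delta\Big)^T,
$$
where $e_1$ is the first coordinate vector. Then $\|B\theta_{\beta^\pm}\|\le C\kappa\Delta$, and (A.9) holds. The two matrices (A.10) differ only in entry $(1,p+1)$ and its transpose. By the partial fraction identity
$$
\sum_{l=0}^k\frac{(-1)^l\binom kl}{1-lh\nu}=\frac{k!\,(-h\nu)^k}{\prod_{l=1}^k(1-lh\nu)}, \tag{A.11}
$$
this difference has magnitude at most $C\kappa^2\Delta h^k|\nu|^{k+1}$. From (A.7),
$$
\mathrm{KL}\le Cn\kappa^4\Delta^2h^{2k}\tau^{-2k-2}\le Cn\Delta^{4k+2}/\rho^{k+1}.
$$
Choose $\Delta=c\min\{1,(\rho^{k+1}/n)^{1/(4k+2)}\}$ with $c$ small. By Pinsker's inequality, for large $n$ the two mixtures over $\mathcal P$ are within total variation distance $1/3$. Every estimator then errs by at least $\Delta$ with probability at least $1/3$ under one of them.

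*The second term.* If $d$ is bounded by a constant, the first term already gives the theorem, because $\rho\ge1$ and $k\ge1$. Otherwise, the Varshamov–Gilbert construction supplies at least $e^{cd}$ unit vectors $\omega$ with at most $s$ nonzero entries and pairwise distances at least $c$ (see Raskutti, Wainwright, and Yu 2011). Take $k'=1$, $\lambda_1=h$, and
$$
\beta=\Delta\omega,\qquad B_0=3\kappa\Big(I-\frac{\omega\omega^T}2\Big)^{1/2}(I_p,\beta),\qquad a_1=\frac{3\kappa}{\sqrt2}(\omega^T,-\Delta)^T .
$$
Again (A.9) holds. The matrix $B_0^TB_0+a_1a_1^T=9\kappa^2\operatorname{diag}(I_p,\Delta^2)$ does not depend on $\omega$. So (A.10) depends on $\omega$ only through $h\nu^2a_1a_1^T/(1-h\nu)$, and all pairwise divergences satisfy
$$
\mathrm{KL}\le Cn\kappa^4h^2\tau^{-4}\le Cn\Delta^4/\rho^2 .
$$
Choose $\Delta=c\min\{1,(\rho^2d/n)^{1/4}\}$ with $c$ small. By Fano's inequality, every rule for identifying $\omega$ has average error probability at least $1/2$ under the approximating laws, and at least $1/2-C/n$ under the mixtures over $\mathcal P$. Every estimator therefore errs by at least $c\Delta$ with probability at least $1/3$ somewhere in $\mathcal P$.

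Taking the larger of the two bounds proves the theorem. $\square$

### A.4 Proof of Theorem 3

Apply the genotype construction of Section A.3 to the last $q-p\ge q/2$ variants, denoted by $z'$, with $k'=k$, $\lambda_l=lh$, and $h=C\kappa^2\Delta^2$. Let $\bar u=J^{-1/2}u$, so that $z'=HT^{1/2}\bar u+g'$. For $\beta^\pm=\pm\Delta e_1$, put $z_j=g_j$ for $2\le j\le p$, $x=\Gamma_0^Tz$, and
$$
\begin{pmatrix}z_1\\y\end{pmatrix}=\begin{pmatrix}g_1\\ \pm2\kappa\Delta g_1+\zeta'\end{pmatrix}+\sum_{l=1}^kf_l\bar u_l,\qquad
f_l=\frac1{\sqrt{1+\lambda_l}}\begin{pmatrix}\alpha\\ \pm2\kappa\Delta(-1)^l\binom kl/\alpha\end{pmatrix}.
$$
Here $\alpha=\sqrt{h/(8k)}$, the vector $(g,u)$ is standard normal, and $\zeta'\sim N(0,1/4)$ is independent of it.

The error $\eta=y\mp2\kappa\Delta z_1$ is a function of $(u,\zeta')$, so (C1) holds. Taking $C$ large and then $\Delta$ small makes all $\|f_l\|$ small, so (C2) holds for small $\kappa$. A vector in the column space of the full loading matrix has the form $(\sum_lf_{l1}a_l,\ 0,\ HT^{1/2}a)$ with $a\in\mathbb R^k$, and
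$$
\Big|\sum_lf_{l1}a_l\Big|\le\sqrt{h/8}\,\|a\|\le\|HT^{1/2}a\|.
$$
Thus $\|\Pi\Gamma_0w\|^2\le\|\Gamma_0w\|^2/2$, which gives (C3).

The only data that distinguish the hypotheses are $(z',z_1,y)$. By (A.8), they have the form (A.6) with $v=(z_1,y)^T$, $B_0=0$, $b_l=\sqrt{t_l}f_l$, and $\Omega=\Omega_*+\sum_lf_lf_l^T$. Here $\Omega_*\succeq I/8$ is the covariance of $(g_1,\pm2\kappa\Delta g_1+\zeta')$. Lemma A.5 gives
$$
\Psi(\nu)=\Omega_*+\sum_{l=1}^k\frac{(1+\lambda_l)f_lf_l^T}{1-\lambda_l\nu}.
$$
The diagonal is the same under both hypotheses. The off-diagonal entry is $\pm2\kappa\Delta$ times the sum in (A.11). Hence (A.7) yields
$$
\mathrm{KL}\le Cn(\kappa\Delta)^{4k+2}(n/q)^k .
$$
Choose $\Delta=c\min\{1,\kappa^{-1}(q^k/n^{k+1})^{1/(4k+2)}\}$ and apply Pinsker's inequality as before. $\square$
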